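\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Cl}{\mathcal{C}_{\textup{loc}}}
\newcommand{\Cp}{\mathcal{C}_{\textup{pub}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Multi-Source SPIR over a Noiseless Binary Adder MAC under Local and Public Mutual Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Symmetric Private Information Retrieval (SPIR) from $K$ non-colluding, honest-but-curious servers with independent content, over a noiseless binary adder multiple-access channel followed by noiseless discussion. Chou stated the capacity region for $K=2$ and left $K>2$ open. We prove an explicit polymatroid outer bound for every $K$. If a server's files need only be hidden from each other server's own conversation with the client, then this bound is the capacity region if and only if every server stores at least $2^{K-1}$ files. If they must be hidden from servers that hear the whole discussion, as Chou requires, then the bound is never the capacity region, so the two-server theorem does not hold as stated. In that case, with $L$ files per server and a client that decodes from the whole discussion, the bound is achievable up to a factor $1+K/(L-1)$. For two servers, the optimal relative loss is $L^{-2+o(1)}$. We also confirm Chou's conjecture that reducing to two files per server is suboptimal, for every $K\geq3$ and all large $L$.
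\end{abstract}

\section{Introduction}
In Symmetric Private Information Retrieval (SPIR), or oblivious transfer, a client obtains one of a server's files, the server does not learn which one, and the client learns nothing about the others. Noiseless discussion alone cannot accomplish this with information-theoretic security. The usual remedies are a noisy channel \cite{AC} or replicated servers that share randomness \cite{SJ}. Chou \cite{Chou} proposed a third resource: two servers with independent content transmit over a noiseless binary adder multiple-access channel (MAC), so that each input hides the other. If Server $i$ stores $L_i$ files of rate $R_i$, then \cite[Theorem 1]{Chou} gives the capacity region as
\begin{equation}\label{eq:chou}
(L_1-1)R_1+(L_2-1)R_2\leq 1/2 .
\end{equation}
More than two servers are left open in \cite{Chou}, where two obstacles are identified. One is to maximize the conditional entropy of many independent bits given their sum. The other is to build erasure sets that serve all servers at once.

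In this paper, we treat any number $K$ of non-colluding, honest-but-curious servers. We solve the entropy maximization for every subset of the inputs, which gives a polymatroid outer bound $\cP$ equal to \eqref{eq:chou} when $K=2$. Whether $\cP$ is achievable depends on how the servers are protected from one another.

Under \emph{local} mutual privacy, a server must learn nothing about the others' files from its own conversation with the client. We prove that $\cP$ is then the capacity region exactly when all $L_i\geq 2^{K-1}$. For $K=2$ this condition always holds, and \eqref{eq:chou} is the resulting special case.

Under \emph{public} mutual privacy, a server must learn nothing about the others' files from the whole discussion. This is the condition written in \cite{Chou}, but the scheme given there meets only the local one (Remark~\ref{rem:leak}). We prove that no other scheme repairs this: no point of $\cP$ that meets its sum constraint with equality is achievable. We then show that $\cP$ is asymptotically tight as the numbers of files grow. For two servers with $L$ files each and $L$ large, we determine the loss up to a factor $O(\log^2L)$. The exact region remains open under public mutual privacy, and under local mutual privacy when some $L_i<2^{K-1}$.

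\emph{Related works}: Oblivious transfer over noisy two-sender MACs is studied in \cite{AAD}, and SPIR from replicated servers over a Gaussian MAC in \cite{EC}. For one server and an erasure channel, Shekofteh and Chou \cite{SC} find the capacity by labeling positions at random, and show that reductions to fewer files can be suboptimal. Our first scheme also uses random labels, but one labeling must serve all servers and their keys must be jointly secret. Protecting an oblivious transfer from a third party with auxiliary secret keys is an idea from wiretapped oblivious transfer \cite{MDPD,PKL}. Our outer bound starts from the argument of \cite{AC,Chou}. The necessity of $2^{K-1}$ files extends the auxiliary-variable bound of Rao and Prabhakaran \cite{RP}, which concerns two files and one sender.

Section \ref{sec:ps} defines the problem and Section \ref{sec:res} states the results. Sections \ref{sec:ach} and \ref{sec:conv} contain the achievability and converse proofs, and Section \ref{sec:end} concludes.

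\section{Problem Statement}\label{sec:ps}
Notation: Let $[a]\triangleq\{1,\dots,a\}$, and $\bar p\triangleq1-p$ for $p\in[0,1]$. Entropies and $\log$ are in base two, $h$ is the binary entropy function, and $\oplus$ is bitwise addition modulo two.

Fix $K\geq2$ and $L_1,\dots,L_K\geq2$. The MAC has inputs $X_i\in\{0,1\}$ and output $Y\triangleq X_1+\dots+X_K$. For $\cS\subseteq[K]$, write $X_\cS\triangleq(X_i)_{i\in\cS}$. All parties follow the protocol and no two collude.

\begin{defn}
A multi-source SPIR protocol with $n$ channel uses involves the following mutually independent finite random variables:
\begin{itemize}
\item the files $F_i\triangleq(F_{i,l})_{l\in[L_i]}$ of Server $i\in[K]$, which are independent uniform binary strings of equal length;
\item the client's selection $Z\triangleq(Z_1,\dots,Z_K)$, uniform on $\prod_i[L_i]$;
\item local randomness $U_0$ at the client and $U_i$ at Server $i$.
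\end{itemize}
First, Server $i$ sends over the MAC a function $X_i^n$ of $(F_i,U_i)$, and the client observes $Y^n$. Then the client and the servers exchange finitely many noiseless messages in a fixed order. Let $\A_i$ be the messages sent to or by Server $i$, and $\A\triangleq(\A_i)_{i\in[K]}$. A message of Server $i$ is a function of $(F_i,U_i)$ and the earlier messages in $\A_i$. A message of the client is a function of $(Z,U_0,Y^n)$ and all earlier messages. Finally, the client computes an estimate $\hat F_i$ of each $F_{i,Z_i}$ from $Z$ and $W\triangleq(U_0,Y^n,\A)$.
\end{defn}

We call a protocol \emph{pairwise} if $\hat F_i$ and the client's messages to Server $i$ depend only on $(Z_i,U_0,Y^n)$ and on messages in $\A_i$. For $K=2$, these are the protocols of \cite{Chou}.

\begin{defn}
Let $F_{-Z}$ be the list of all unselected files. Consider sequences of protocols with $n\to\infty$, in which the files of Server $i$ have length $nR_i+o(n)$ and, for all $i\in[K]$,
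\begin{align}
\mathbb{P}[\hat F_i\neq F_{i,Z_i}]&\to0 &&\text{(recovery)},\label{eq:rec}\\
I(F_iU_i\A;Z)&\to0 &&\text{(client privacy)},\label{eq:cp}\\
I(ZW;F_{-Z})&\to0 &&\text{(servers' privacy w.r.t. the client)}.\label{eq:sp}
\end{align}
The capacity regions $\Cl$ and $\Cp$ are the sets of $(R_1,\dots,R_K)$ for which such a sequence also satisfies, for all $i$, respectively
\begin{align}
I(F_iU_i\A_i;(F_j)_{j\neq i})&\to0 &&\text{(local mutual privacy)},\label{eq:loc}\\
I(F_iU_i\A;(F_j)_{j\neq i})&\to0 &&\text{(public mutual privacy)}.\label{eq:pub}
\end{align}
\end{defn}

Both regions are closed, by a diagonal argument, and $\Cp\subseteq\Cl$. In both, the selection is protected against a server that hears all of $\A$. For $K=2$, Conditions \eqref{eq:rec}--\eqref{eq:sp} and \eqref{eq:pub} are those of \cite[Definition 2]{Chou}.

\begin{rem}\label{rem:leak}
In \cite[Algorithm 1]{Chou}, Server 2 masks each of its two files with its inputs on a publicly announced set of positions. On one set $Y\in\{0,2\}$, so $X_2=X_1$. On the other $Y=1$, so $X_2=X_1\oplus1$. By adding its own inputs to the masked files, Server 1 obtains one file and the bitwise complement of the other. Thus \eqref{eq:pub} fails. The one-time pad lemma invoked in \cite[Section IV-A4]{Chou} does not apply, because the pads are not independent of $X_1^n$ given the sets. The converse in \cite{Chou} is not affected.
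\end{rem}

\section{Main Results}\label{sec:res}
Let $\beta_k$ be the entropy of the binomial distribution $\mathrm{Bin}(k,1/2)$, so that $\beta_0=0$ and $\beta_k=\frac12\log k+O(1)$. Define
\[
\gamma_k\triangleq1+\beta_{k-1}-\beta_k,\qquad
\Gamma(s)\triangleq\sum_{k=K-s+1}^K\gamma_k=s+\beta_{K-s}-\beta_K .
\]
For independent uniform bits, $\gamma_k=H(X_1|X_1+\dots+X_k)$ and $\Gamma(|\cS|)=H(X_\cS|Y)$. By data processing, $\gamma_k$ is non-decreasing. Hence $\Gamma(s)$ and $\beta_s$ are concave in $s$, and the following set is a polymatroid in the variables $(L_i-1)R_i$:
\[
\cP\triangleq\Big\{(R_1,\dots,R_K)\in\mathbb{R}_+^K:\ \sum_{i\in\cS}(L_i-1)R_i\leq\Gamma(|\cS|),\ \forall\cS\subseteq[K]\Big\}.
\]

\begin{thm}\label{th:loc}
For all $K\geq2$ and $L_1,\dots,L_K\geq2$, we have $\Cl\subseteq\cP$, and
\[
\Cl=\cP\quad\text{if and only if}\quad\min_iL_i\geq2^{K-1}.
\]
In that case, $\cP$ is achieved by pairwise protocols.
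\end{thm}
\begin{proof}See Sections \ref{sec:a1}, \ref{sec:c1}, and \ref{sec:c2}.\end{proof}

For example, for three servers with at least four files each, $\Cl$ is given by
\[
(L_i-1)R_i\leq\tfrac34\log3-\tfrac12\quad(i\in[3]),\qquad\sum_{i=1}^3(L_i-1)R_i\leq\tfrac34\log3 .
\]

\begin{thm}\label{th:pub}
For all $K\geq2$ and $L_1,\dots,L_K\geq2$, with $\lambda\triangleq\sum_i(L_i-1)^{-1}$,
\[
(1+\lambda)^{-1}\cP\subseteq\Cp\subseteq\Cl\subseteq\cP .
\]
Moreover, every point of $\Cp$ satisfies $\sum_i(L_i-1)R_i<\Gamma(K)$.
\end{thm}
\begin{proof}See Sections \ref{sec:a2} and \ref{sec:c3}.\end{proof}

The next theorem is the corrected form of \eqref{eq:chou} in the model of \cite{Chou}.

\begin{thm}\label{th:two}
There are constants $c>0$ and $L_0$ such that, for $K=2$ and $L_1=L_2=L\geq L_0$,
\[
\Big\{(L-1)(R_1+R_2)\leq\frac12-\frac{50}{L^2}\Big\}\subseteq\Cp\subseteq\Big\{(L-1)(R_1+R_2)\leq\frac12-\frac{c}{(L\log L)^2}\Big\},
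\]
where the sets are taken in $\mathbb{R}_+^2$. The inner bound is achieved by pairwise protocols.
\end{thm}
\begin{proof}See Sections \ref{sec:a3} and \ref{sec:c3}.\end{proof}

\begin{thm}\label{th:sum}
Let all $L_i=L$, and let $C_\Sigma$ be the largest sum rate in either $\Cl$ or $\Cp$. Then
\[
\max_{s\in[K]}\frac{K\beta_s-s\beta_K}{K+(L-1)s}\leq C_\Sigma\leq\min\Big\{\beta_K,\frac{K-\beta_K}{L-1}\Big\}.
\]
In particular, $C_\Sigma\sim(K-\beta_K)/L$ if $L/K\to\infty$, and $C_\Sigma\sim\frac12\log K$ if $K\to\infty$ with $\log L=o(\log K)$.
\end{thm}
\begin{proof}The bounds are proved in Sections \ref{sec:a2} and \ref{sec:c4}. For the two limits, take $s=1$ and $s=\lceil K/(L\log K)\rceil$.\end{proof}

When all $L_i=L$, the reduction in \cite{Chou} runs a two-file protocol $L-1$ times. Its rates therefore lie in $\mathcal{R}\triangleq(L-1)^{-1}\Cl(2,\dots,2)$, where the arguments are the numbers of files. It is conjectured in \cite[Section VI]{Chou} that such a reduction may be suboptimal beyond two servers.

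\begin{cor}
Let $K\geq3$ and all $L_i=L$. If $L\geq2^{K-1}$, then $\mathcal{R}\subsetneq\Cl$, and the largest sum rate in $\Cl$ is at least $(K-\beta_K)/\beta_K$ times that in $\mathcal{R}$. For all large $L$, also $\Cp\not\subseteq\mathcal{R}$.
\end{cor}
\begin{proof}
We have $\cP=(L-1)^{-1}\cP(2,\dots,2)$. By Theorem \ref{th:loc}, $\Cl(2,\dots,2)$ is a closed proper subset of $\cP(2,\dots,2)$, and by Theorem \ref{th:sum} its sum rates are at most $\beta_K$. The claims now follow from Theorems \ref{th:loc} and \ref{th:pub}.
\end{proof}

\section{Achievability parts of Theorems \ref{th:loc}--\ref{th:sum}}\label{sec:ach}
All three schemes use two tools. The first is a short private message from the client to a server, which we call an \emph{instruction}. At the start, each server in turn sends a constant number of fresh uniform bits over the MAC while the others send $0$. The client later uses these bits as a one-time pad for that server's instruction. This costs no rate. For any other server, the encrypted instruction is uniform and independent of $Z$, the files, and the rest of its view, so we omit it from that view.

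The second tool is random binning, in the form of the distributed leftover hash lemma \cite{Wull,YAG} and the Slepian--Wolf theorem \cite{SW}.

\begin{lem}\label{lem:hash}
Take $m$ i.i.d.\ copies of finite random variables $(G_1,\dots,G_a,E)$. Let $f_1,\dots,f_a$ be independent uniformly random maps, where $f_j$ has $\lfloor m\rho_j\rfloor$ output bits. The following hold on average over the maps.
\begin{enumerate}[(i)]
\item If $\sum_{j\in\cT}\rho_j<H(G_\cT|E)$ for all nonempty $\cT\subseteq[a]$, then $(f_j(G_j^m))_j$ is uniform and independent of $E^m$, up to a total variation distance exponentially small in $m$.
\item If $\sum_{j\in\cT}\rho_j>H(G_\cT|G_{\cT^c}E)$ for all nonempty $\cT\subseteq[a]$, then $(G_j^m)_j$ can be decoded from $(f_j(G_j^m))_j$ and $E^m$ with exponentially small error probability.
\end{enumerate}
\end{lem}

Each scheme has a \emph{configuration}, made of $Z$ and some random choices of the client, whose number of values does not depend on $m$. We apply Lemma \ref{lem:hash} a bounded number of times for each value, so one fixed choice of maps works for all of them. The files have $O(m)$ bits, so an exponentially small change in total variation alters \eqref{eq:sp}--\eqref{eq:pub} by $o(1)$. When checking these conditions, we may thus treat the conclusions of the lemma as exact.

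\subsection{Local mutual privacy when $\min_iL_i\geq2^{K-1}$}\label{sec:a1}
The client knows all inputs when $Y\in\{0,K\}$, and for uniform inputs this event is independent of any single input. Announcing index sets for every server could, however, reveal the selection through their overlaps. We therefore announce one fine partition of the positions, and tell each server privately how to merge its cells.

Fix positive rates that satisfy strictly the constraints of $\cP$ for all nonempty $\cS$. Such tuples are dense in $\cP$. Let $\pi\triangleq2^{1-K}$ and $N\triangleq2^{K-1}\prod_iL_i(L_i-1)$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Each server sends $m$ fresh uniform bits $X_i^m$.
\item The client draws a uniform subset $\cG\subset[N]$ of size $\pi N$, and sets $\cB\triangleq[N]\setminus\cG$. Independently for each position $t$, it draws a label $T_t$ uniformly from $\cG$ if $Y_t\in\{0,K\}$, and from $\cB$ otherwise. It sends $T^m$ to every server.
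\item For each $i$, the client draws $\ell_i:[N]\to[L_i]$ uniformly among the maps such that
\begin{equation}\label{eq:bal}
|\ell_i^{-1}(l)|=\frac{N}{L_i}\ \text{ for all }l,\qquad|\ell_i^{-1}(l)\cap\cB|=\frac{|\cB|}{L_i-1}\ \text{ for all }l\neq Z_i .
\end{equation}
It sends $\ell_i$ to Server $i$ as its instruction.
\item Define $G_{i,l}\triangleq X_i\mathbf{1}\{\ell_i(T)=l\}$ at each position. Server $i$ sends $F_{i,l}\oplus f_{i,l}(G_{i,l}^m)$ for each $l\in[L_i]$, where the files and the outputs of $f_{i,l}$ have $\lfloor mR_i\rfloor$ bits.
\end{enumerate}

Maps satisfying \eqref{eq:bal} exist because $(1-\pi)/(L_i-1)\leq1/L_i$, which is equivalent to $L_i\geq2^{K-1}$. The configuration is $(Z,\cG,\ell_1,\dots,\ell_K)$.

\subsubsection{Reliability}
By \eqref{eq:bal}, $\ell_i^{-1}(Z_i)\subseteq\cG$. Whenever $T_t\in\cG$, we have $X_{i,t}=Y_t/K$. The client thus knows $G_{i,Z_i}^m$ and recovers $F_{i,Z_i}$.

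\subsubsection{Client privacy}
We have $\mathbb{P}[Y\in\{0,K\}|X_i]=\pi$. Hence, for every configuration, $(X_i^m,T^m)$ is uniform on $\{0,1\}^m\times[N]^m$. Given $Z$, the law of $\ell_i$ is invariant under permutations of $[N]$, so $\ell_i$ is uniform among the maps with fibers of size $N/L_i$. Thus $(F_i,U_i,T^m,\ell_i)$ is independent of $Z$. The other servers' answers are uniform and independent of all these variables, because their files are. So the mutual information in \eqref{eq:cp} is zero.

\subsubsection{Servers' privacy with respect to the client}
Fix a configuration and a nonempty set $\cT$ of pairs $(i,l)$ with $l\neq Z_i$. For $c\in[N]$, let $\cS_c\triangleq\{i:(i,\ell_i(c))\in\cT\}$. Then
\begin{align*}
H(G_\cT|YT)&=\frac1N\sum_{c\in[N]}H(X_{\cS_c}|Y,T=c)
\stackrel{(a)}=\frac1{|\cB|}\sum_{c\in\cB}\Gamma(|\cS_c|)\\
&\stackrel{(b)}>\frac1{|\cB|}\sum_{c\in\cB}\sum_{i\in\cS_c}(L_i-1)R_i
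\stackrel{(c)}=\sum_{(i,l)\in\cT}R_i,
\end{align*}
where
\begin{enumerate}[(a)]
\item holds because $Y\in\{0,K\}$ determines the inputs, so that $H(X_\cS|Y,T=c)$ equals $0$ for $c\in\cG$ and $\Gamma(|\cS|)/(1-\pi)$ for $c\in\cB$;
\item holds by the choice of the rates, since $\cS_c\neq\emptyset$ for some $c\in\cB$;
\item holds by \eqref{eq:bal}.
\end{enumerate}
By Lemma \ref{lem:hash}(i), the keys of all unselected files are jointly uniform and independent of $(Y^m,T^m)$. Given the configuration and $(Y^m,T^m)$, the client's remaining randomness and the instruction pads are independent of the inputs $X_i^m$, and the selected keys are determined. This proves \eqref{eq:sp}.

\subsubsection{Servers' mutual privacy}
The tuple $(F_i,U_i,\A_i)$ is a function of $(F_i,Z,U_0,\dots,U_K)$, which gives \eqref{eq:loc}.

The protocol is pairwise and $n=m+O(1)$. This proves the achievability part of Theorem \ref{th:loc}.

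\subsection{Public mutual privacy for any number of servers}\label{sec:a2}
Here the servers disclose some of their inputs to help the client decode the inputs of others. A server does not know which of its own blocks the others have made decodable.

\begin{prop}\label{prop:blocks}
Let $\cS_1,\dots,\cS_M$ be nonempty subsets of $[K]$, with repetitions allowed. Suppose that $i$ belongs to $g_i\geq1$ of them, and that $(L_i-1)g_i=B$ for all $i$. Let $r_i\geq0$ and $\rho_i>0$ satisfy, for nonempty $\cS$,
\begin{align}
\sum_{i\in\cS}(r_i+\rho_i)&<\Gamma(|\cS|)&&\text{for all }\cS\subseteq[K],\label{eq:closed}\\
\sum_{i\in\cS}r_i&>|\cS|-\beta_{|\cS|}&&\text{whenever }\cS\subseteq\cS_c\text{ and }|\cS_c|\geq2.\label{eq:open}
\end{align}
Then $(g_i\rho_i/(M+B))_{i\in[K]}\in\Cp$.
\end{prop}
\begin{proof}
Let $\sigma_i$ and $f_i$ map $\{0,1\}^m$ to strings of $\lfloor mr_i\rfloor$ and $\lfloor m\rho_i\rfloor$ bits.

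\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Each server sends $M+B$ blocks of $m$ fresh uniform bits.
\item The client assigns the types $1,\dots,M+B$ to the blocks by a secret uniform permutation. A block is \emph{open} if its type $c$ is at most $M$, and \emph{closed} otherwise.
\item The instruction of Server $i$ is a map $\ell_i$ from the blocks to $\{0\}\cup[L_i]$. An open block of type $c$ is mapped to $Z_i$ if $i\in\cS_c$, and to $0$ otherwise. The closed blocks are distributed uniformly at random among the values $l\in[L_i]\setminus\{Z_i\}$, with $g_i$ blocks for each.
\item Server $i$ sends the list of its input blocks with $\ell_i=0$, and then the list of the $\sigma_i$-values of its other blocks. Both lists are in time order and carry no block indices. For each $l\in[L_i]$, it also sends $F_{i,l}$ masked by the concatenated $f_i$-values of the $g_i$ blocks with $\ell_i=l$.
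\end{enumerate}
The configuration consists of $Z$, the permutation, and the instructions.

\emph{Reliability.} In an open block of type $c$, the client subtracts the disclosed inputs and obtains $E\triangleq\sum_{i\in\cS_c}X_i$. If $|\cS_c|=1$, this is the remaining input. Otherwise, $H(X_\cS|X_{\cS_c\setminus\cS}E)=|\cS|-\beta_{|\cS|}$ for $\cS\subseteq\cS_c$, so the client decodes all inputs by \eqref{eq:open} and Lemma \ref{lem:hash}(ii). All selected keys come from open blocks.

\emph{Client privacy.} Given $Z$, the map $\ell_i$ is uniform among those that take each nonzero value $g_i$ times. Given the configuration, the answers of the other servers are independent of each other and of $(F_i,U_i)$. Their laws do not depend on the configuration, since the blocks are i.i.d.\ and the files are uniform. Hence the mutual information in \eqref{eq:cp} is zero.

\emph{Servers' privacy with respect to the client.} By \eqref{eq:closed} and Lemma \ref{lem:hash}(i), in each block the values of $(\sigma_i,f_i)_{i\in[K]}$ are jointly uniform and independent of the channel output. The blocks are independent. The unselected keys come from closed blocks, for which the client has only the output and the $\sigma_i$-values. This gives \eqref{eq:sp}.

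\emph{Servers' mutual privacy.} By the same fact, all keys of Server $j$ are jointly uniform and independent of the two lists it sends. Its answer is therefore independent of $F_j$. Given the configuration, the files, blocks, and answers of different servers are independent, which gives \eqref{eq:pub}.
\end{proof}

For Theorem \ref{th:pub}, let $B\triangleq\prod_i(L_i-1)$, list each singleton $\{i\}$ exactly $g_i=B/(L_i-1)$ times, and take $r_i=0$. Then $M=\lambda B$ and Condition \eqref{eq:open} is void. The rates are $\rho_i/((L_i-1)(1+\lambda))$, and by \eqref{eq:closed} they are dense in $(1+\lambda)^{-1}\cP$.

For Theorem \ref{th:sum}, list the $K$ cyclic intervals of length $s$ in $[K]$, so that $M=K$, $g_i=s$, and $B=(L-1)s$. We may assume $\beta_s/s>\beta_K/K$, as the bound is otherwise trivial. For small $\xi>0$, take
\[
r_i=1-\frac{\beta_s}{s}+\xi,\qquad\rho_i=\frac{\beta_s}{s}-\frac{\beta_K}{K}-2\xi .
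\]
By concavity, $\Gamma(j)/j\geq\Gamma(K)/K=1-\beta_K/K$ for $j\leq K$, and $\beta_j/j\geq\beta_s/s$ for $j\leq s$. These give \eqref{eq:closed} and \eqref{eq:open}. Letting $\xi\to0$ yields the lower bound.

\subsection{Public mutual privacy for two servers}\label{sec:a3}
We bias the input of Server 2 by $\epsilon$. This reduces $H(X_1|Y)$ by only $O(\epsilon^2)$. It also lets the client and Server 1 obtain, by one-way key agreement \cite{ACkey}, a key of rate proportional to $\epsilon$ that is secret from Server 2.

Let $L$ be large, $\epsilon\triangleq5/L$, $\theta\triangleq1/2+\epsilon$, and $0<R<h(\theta)/(2(L-1))$. We first achieve $(R,0)$.

\medskip\noindent\textbf{Algorithm 3.}
\begin{enumerate}
\item The servers send $m$ i.i.d.\ bits each, with $\mathbb{P}[X_1=0]=1/2$ and $\mathbb{P}[X_2=0]=\theta$.
\item The client draws a secret uniform $J\in[L]$ and then treats the positions independently. It marks a position with probability $1/(L\theta)$ if $Y=0$, with probability $1/(L\bar\theta)$ if $Y=2$, and never if $Y=1$. The label $T$ is $J$ at a marked position, and is uniform on $[L]\setminus\{J\}$ elsewhere.
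\item At each position the client draws a bit $V$. If $Y\neq0$, then $V=0$. If $Y=0$, then $V=1$ with probability $1/4$ at a marked position, and with probability $\frac{1-1/L}{4(\theta-1/L)}$ at an unmarked one.
\item The client sends to Server 1 the labels $T^m$, a hash $\sigma(V^m)$ of rate $r$, and the instruction $Z_1-J\bmod L$.
\item Server 1 decodes $V^m$. With $G_l\triangleq X_1\mathbf{1}\{T=l\}$ and maps $f_0,\dots,f_L$ of rate $R$, it sends, for each $l\in[L]$, the file with index $l+Z_1-J\bmod L$ masked by $f_0(V^m)\oplus f_l(G_l^m)$.
\end{enumerate}
The configuration is $(Z,J)$, and the entropies below are computed for a fixed value of it.

A position is marked with probability $1/L$, independently of $(X_1,V)$. Hence $T$ is uniform and independent of $(X_1,V)$, and $H(V|X_1)=\frac12h(\frac14)$. With $v\triangleq(1-1/L)/8$ and $a\triangleq\theta-1/(2L)=4v+\epsilon$, we have
\[
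H(V|X_2T)=\frac{h(1/4)}{2L}+a\,h(v/a).
\]
The right side equals $\frac12h(\frac14)$ at $a=4v$, and its derivative in $a$ is $\log\frac{a}{a-v}>v$ for $4v\leq a\leq1$. Since $\epsilon v\geq1/(2(L-1))>R$ for $L\geq10$, we can choose $r$ such that
\begin{equation}\label{eq:r}
H(V|X_1)<r<H(V|X_2T)-R .
\end{equation}

\subsubsection{Reliability}
Server 1 decodes $V^m$ by \eqref{eq:r} and Lemma \ref{lem:hash}(ii). The client knows $V^m$ and $G_J^m$, so it recovers $F_{1,Z_1}$.

\subsubsection{Client privacy}
The tuple $(X_1^m,V^m,T^m)$ is independent of $(Z,J)$, and $Z_1-J\bmod L$ is independent of $Z$. This gives \eqref{eq:cp} for Server 1. For Server 2, the masked files are uniform and independent of $(Z,X_2^m,V^m,T^m)$, and $(X_2^m,V^m,T^m)$ is generated independently of $Z$.

\subsubsection{Servers' privacy with respect to the client}
For nonempty $\cT\subseteq[L]\setminus\{J\}$,
\[
H(G_\cT|YTV)=\frac{|\cT|}{L-1}\cdot\frac{h(\theta)}2>|\cT|R .
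\]
By Lemma \ref{lem:hash}(i), $(f_l(G_l^m))_{l\neq J}$ is uniform and independent of $(Y^m,T^m,V^m)$, which gives \eqref{eq:sp}.

\subsubsection{Servers' mutual privacy}
For the same sets $\cT$,
\[
H(G_\cT|X_2TV)=\frac{|\cT|}{L}H(X_1|X_2V,T\neq J).
\]
As $L\to\infty$, the last entropy tends to $\frac12+\frac38h(\frac13)$, whereas $LR\leq\frac{L}{2(L-1)}\to\frac12$. So $H(G_\cT|X_2TV)>|\cT|R$ for large $L$. Together with \eqref{eq:r} and the chain rule, this verifies Lemma \ref{lem:hash}(i) for $V$ at rate $r+R$ and $(G_l)_{l\neq J}$ at rate $R$ each, with $E=(X_2,T)$.

Thus $f_0(V^m)$ and $(f_l(G_l^m))_{l\neq J}$ are jointly uniform and independent of $(X_2^m,T^m,\sigma(V^m))$. The remaining term $f_J(G_J^m)$ is a function of $(X_2^m,T^m)$. Hence the $L$ masks are jointly uniform and independent of $(X_2^m,T^m,\sigma(V^m))$, which gives \eqref{eq:pub}.

\subsubsection{Rates}
By symmetry, $(0,R)$ is also achievable. We may run the two protocols on disjoint channel uses with independent randomness. They involve independent files and selections, so all conditions are preserved. Since $h(\theta)\geq4\theta\bar\theta=1-100/L^2$, the inner bound of Theorem \ref{th:two} follows.

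\section{Converse parts of Theorems \ref{th:loc}--\ref{th:sum}}\label{sec:conv}
The following lemma extends \cite[Lemma 8]{Chou} from two inputs to any number.

\begin{lem}\label{lem:max}
If $k\geq2$ and $X_1,\dots,X_k$ are independent bits, then $H(X_1|X_1+\dots+X_k)\leq\gamma_k$, with equality only if all are uniform. Consequently, independent inputs to the MAC satisfy $H(X_\cS|Y)\leq\Gamma(|\cS|)$. For nonempty $\cS$, equality holds only if all $K$ inputs are uniform.
\end{lem}
\begin{proof}See Appendix \ref{app:max}.\end{proof}

Fix a sequence of protocols satisfying \eqref{eq:rec}--\eqref{eq:sp}. Write $H_z$ and $I_z$ for quantities conditioned on $Z=z$. The sequences $X_1^n,\dots,X_K^n$ are independent of each other and of $Z$. Let $p_t\in[0,1]^K$ be the vector of input means at time $t$.

We use \cite[Lemma 3]{AC}, which for finite $F\in\mathcal{F}$, finite $E$, and $Z$ uniform on a set $\mathcal{Z}$ gives
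\begin{equation}\label{eq:switch}
|H_z(F|E)-H_{z'}(F|E)|\leq1+3\log|\mathcal{F}|\sqrt{|\mathcal{Z}|\,I(FE;Z)\ln2}.
\end{equation}
By \eqref{eq:cp}, the right side is $o(n)$ if $F$ is part of $F_i$ and $E$ is obtained from $(F_i,U_i,\A)$ and independent randomness.

\subsection{The outer bound $\cP$}\label{sec:c1}
\begin{lem}\label{lem:basic}
For every $z$, $i$, and $\cS\subseteq[K]$,
\begin{align}
H_z(F_i|X_i^n\A)&=o(n),\label{eq:det}\\
n\sum_{j\in\cS}(L_j-1)R_j&\leq H_z(X_\cS^n|W)+o(n).\label{eq:equiv}
\end{align}
\end{lem}
\begin{proof}
Given $Z=z$, the pair $(F_i,U_i)$ is independent of $\Omega\triangleq(U_0,(F_j,U_j)_{j\neq i})$. The event $\{X_i^n=x,\A=a\}$ is the intersection of two conditions. The first, on $(F_i,U_i)$, is that Server $i$ sends $x$ and that each of its messages agrees with $a$ when the earlier messages do. The second, on $\Omega$, is that each other message agrees with $a$ when the earlier ones do and $Y^n=x+\sum_{j\neq i}X_j^n$. So $(F_i,U_i)$ and $\Omega$ remain independent given $(X_i^n,\A)$. By \eqref{eq:rec} and Fano's inequality,
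\[
H_z(F_{i,z_i}|X_i^n\A)=H_z(F_{i,z_i}|X_i^n\A\Omega)\leq H_z(F_{i,z_i}|W)=o(n).
\]
This holds for every $z$, so \eqref{eq:switch} gives $H_z(F_{i,l}|X_i^n\A)=o(n)$ for all $l$ and $z$. This proves \eqref{eq:det}.

By \eqref{eq:sp}, the unselected files of the servers in $\cS$ have entropy $n\sum_{j\in\cS}(L_j-1)R_j-o(n)$ given $W$ and $Z=z$. By \eqref{eq:det}, this entropy drops to $o(n)$ when $X_\cS^n$ is also given. This proves \eqref{eq:equiv}.
\end{proof}

By Lemma \ref{lem:max}, $H_z(X_\cS^n|W)\leq\sum_tH(X_{\cS,t}|Y_t)\leq n\Gamma(|\cS|)$. With \eqref{eq:equiv}, this shows $\Cl\subseteq\cP$.

\subsection{Necessity of $2^{K-1}$ files}\label{sec:c2}
\begin{lem}\label{lem:aux}
Let $Q_t\triangleq X_{1,t}\oplus N_t$, where the bits $N_t$ have arbitrary laws and are independent of each other and of the protocol. Then
\[
n(L_1-1)R_1\leq\sum_{t=1}^n\Big[I(X_{1,t};Q_t|Y_t)+\Big(1-\frac1{L_1}\Big)H(X_{1,t}|Q_t)\Big]+o(n).
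\]
\end{lem}
\begin{proof}
Fix $z$. For $l\in[L_1]$, let $z'$ be a selection with $z'_1=l$, and let $F_{1,-l}$ be the files of Server 1 other than $F_{1,l}$. Then
\begin{align*}
H_z(F_1|F_{1,l}Q^n\A)
&\stackrel{(a)}\geq H_{z'}(F_{1,-l}|F_{1,l}Q^nW)-o(n)\\
&\stackrel{(b)}\geq H_{z'}(F_{1,-l}|W)-I_{z'}(F_{1,-l};Q^n|W)-o(n)\\
&\stackrel{(c)}\geq n(L_1-1)R_1-\sum_tI(X_{1,t};Q_t|Y_t)-o(n),
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by \eqref{eq:switch} and because $W$ contains $\A$;
\item holds because $H_{z'}(F_{1,l}|W)=o(n)$;
\item holds by \eqref{eq:sp} and because $I_{z'}(F_{1,-l};Q^n|W)\leq\sum_t[H(Q_t|Y_t)-H(N_t)]$.
\end{enumerate}
On the other hand, by subadditivity and \eqref{eq:det},
\begin{align*}
\sum_lH_z(F_1|F_{1,l}Q^n\A)&=L_1H_z(F_1|Q^n\A)-\sum_lH_z(F_{1,l}|Q^n\A)\\
&\leq(L_1-1)H_z(F_1|Q^n\A)\leq(L_1-1)\sum_tH(X_{1,t}|Q_t)+o(n).
\end{align*}
Summing the first bound over $l$ and dividing by $L_1$ completes the proof.
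\end{proof}

Suppose, without loss of generality, that $L_1<2^{K-1}$. Let $\Psi_\alpha(p)$ be the bracket in Lemma \ref{lem:aux} when the input means are $p$ and $\mathbb{P}[N_t=1]=\alpha$. It is continuous in $p$. We have $\Psi_0(p)=H(X_1|Y)$, which by Lemma \ref{lem:max} is less than $\gamma_K$ unless $p=p^\star\triangleq(\frac12,\dots,\frac12)$.

At $p^\star$, we have $H(X_1|Q)=h(\alpha)$. For $0<y<K$, as $\alpha\to0$,
\[
H(X_1|Q,Y=y)=h(\alpha)+h\Big(\frac yK\Big)-h\Big(\frac yK+\alpha\Big(1-\frac{2y}K\Big)\Big)=h(\alpha)+O(\alpha),
\]
and this entropy is zero for $y\in\{0,K\}$. Therefore
\[
\Psi_\alpha(p^\star)=\gamma_K-\Big(\frac1{L_1}-2^{1-K}\Big)h(\alpha)+O(\alpha).
\]
Since $h(\alpha)/\alpha\to\infty$, we can fix $\alpha>0$ with $\Psi_\alpha(p^\star)<\gamma_K$. At each time $t$, choose the better of the noise levels $0$ and $\alpha$. By Lemma \ref{lem:aux} and compactness,
\[
(L_1-1)R_1\leq\max_{p\in[0,1]^K}\min\{\Psi_0(p),\Psi_\alpha(p)\}<\gamma_K .
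\]
The point $(\gamma_K/(L_1-1),0,\dots,0)$ of $\cP$ is thus not in $\Cl$. This completes the proof of Theorem \ref{th:loc}.

\subsection{The loss under public mutual privacy}\label{sec:c3}
Assume now \eqref{eq:pub}, and let $\delta\triangleq\Gamma(K)-\sum_i(L_i-1)R_i\geq0$. When $\delta$ is small, any two inputs have nearly the same law given the client's view. We show that a file which the client shares with one server is then nearly known to the others.

Fix $z$ and condition on $Z=z$. For independent inputs with means $p$, let
\[
\eta(p)\triangleq H(X_{[K]}|Y),\qquad\varphi(p)\triangleq\E\log\binom KY .
\]
Both are continuous and equal $\Gamma(K)$ at $p^\star$, which is the only maximizer of $\eta$ by Lemma \ref{lem:max}. By compactness, for every $\xi>0$ there is $c_\xi\geq0$ such that, for all $p$,
\begin{equation}\label{eq:stab}
\varphi(p)-\Gamma(K)\leq\xi+c_\xi\big(\Gamma(K)-\eta(p)\big).
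\end{equation}
For $K=2$, we may take $\xi=0$ and $c_\xi=1$. Indeed, for means $(u,w)$ we have $\varphi=u\bar w+\bar uw$, and $h(x)\leq2\sqrt{x\bar x}$ gives $\eta\leq2\sqrt{u\bar uw\bar w}\leq uw+\bar u\bar w=1-\varphi$.

Let $\mu_{Y^n}$ be the uniform law on the input arrays that produce $Y^n$. By \eqref{eq:equiv},
\[
\sum_t\eta(p_t)\geq H_z(X_{[K]}^n|W)\geq n(\Gamma(K)-\delta)-o(n).
\]
Using \eqref{eq:stab}, we obtain
\begin{equation}\label{eq:D}
D_n\triangleq\E\,D\big(P_{X_{[K]}^n|W}\|\mu_{Y^n}\big)=\sum_t\varphi(p_t)-H_z(X_{[K]}^n|W)\leq n\big(\xi+(1+c_\xi)\delta\big)+o(n).
\end{equation}

Marton's inequality \cite{Marton} states that any law $P$ on $\{0,1\}^n$ can be coupled with a product law $\nu$ so that the expected Hamming distance is at most $\sqrt{nD(P\|\nu)(\ln2)/2}$. Under $\mu_{Y^n}$, the input of every server has the same product law $\nu$, with means $Y_t/K$.

Fix $i\neq j$. For each value of $W$, couple both $P_{X_i^n|W}$ and $P_{X_j^n|W}$ with $\nu$, and join the two couplings. By data processing, the triangle inequality, and Jensen's inequality, we obtain a sequence $\tilde X^n$ with two properties. The pair $(W,\tilde X^n)$ has the law of $(W,X_i^n)$, and the expected Hamming distance between $\tilde X^n$ and $X_j^n$ is at most $n\Delta_n$, where $\Delta_n\triangleq\sqrt{2D_n(\ln2)/n}$. Then
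\begin{align*}
nR_i-o(n)&\stackrel{(a)}\leq H_z(\hat F_i|X_j^n\A)
\leq H_z(\tilde X^n|X_j^n)+H_z(\hat F_i|\tilde X^n\A)\\
&\stackrel{(b)}\leq nh(\min\{\Delta_n,1/2\})+H_z(\hat F_i|X_i^n\A)\\
&\stackrel{(c)}=nh(\min\{\Delta_n,1/2\})+o(n),
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by Fano's inequality and because \eqref{eq:pub} gives $I(F_i;X_j^n\A|Z)\leq H(Z)+o(1)$;
\item holds by applying subadditivity and the concavity of $h$ to $\tilde X^n\oplus X_j^n$, and because $(\hat F_i,\A)$ is a function of $W$;
\item holds by \eqref{eq:det} and Fano's inequality.
\end{enumerate}

If $\delta=0$, then \eqref{eq:D} holds for every $\xi>0$ and gives $\Delta_n\to0$. All rates are then zero, which contradicts $\Gamma(K)>0$. This completes the proof of Theorem \ref{th:pub}.

For $K=2$ and any $L_1,L_2$, Inequality \eqref{eq:D} gives the explicit bound
\[
\max\{R_1,R_2\}\leq h\big(\min\{2\sqrt{\delta\ln2},1/2\}\big).
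\]
If $L_1=L_2=L$ and $\delta\leq1/4$, the left side is at least $1/(8L)$. Since $h(x)\leq x\log(e/x)$, it follows that $\delta\geq c/(L\log L)^2$ for an absolute constant $c\in(0,1/4]$. The same bound is trivial if $\delta>1/4$. This completes the proof of Theorem \ref{th:two}.

\subsection{The sum rate}\label{sec:c4}
The bound $(K-\beta_K)/(L-1)$ follows from $\Cl\subseteq\cP$. For the bound $\beta_K$, we use a monotonicity argument from multiterminal key agreement \cite{CN}. Fix $z$, let $W_0\triangleq(U_0,Y^n)$ and $W_i\triangleq(F_i,U_i)$, and define
\[
\Theta(E)\triangleq\sum_{i=0}^KH_z(W_i|E)-H_z(W_0\dots W_K|E).
\]
For constant $E$, this equals $H(Y^n)$. If a message $A$ is a function of $(W_j,E)$, then $\Theta(E)-\Theta(EA)=\sum_{i\neq j}I_z(W_i;A|E)\geq0$. Hence $\Theta(\A)\leq H(Y^n)\leq n\beta_K$, because a sum of $K$ independent bits has entropy at most $\beta_K$ \cite{SO}.

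The quantity $\Theta(\A)$ is the conditional divergence of a joint law from the product of its marginals. It therefore does not increase if we replace $W_0$ by $\hat F\triangleq(\hat F_i)_i$ and each $W_i$ by $F_{i,z_i}$. Thus
\[
n\beta_K\geq\sum_iH_z(F_{i,z_i}|\A)-H_z\big((F_{i,z_i})_i\big|\hat F\A\big)\geq n\sum_iR_i-o(n).
\]
The last step uses Fano's inequality and, for each $i$, \eqref{eq:switch} and \eqref{eq:sp} with a selection $z'$ such that $z_i'\neq z_i$. This completes the proof of Theorem \ref{th:sum}.

\section{Concluding remarks}\label{sec:end}
Under local mutual privacy, the region \eqref{eq:chou} extends to the polymatroid $\cP$ for any number of servers, and $2^{K-1}$ files per server is the exact threshold for achieving all of it. Under public mutual privacy, $\cP$ is approached as the numbers of files grow, but is never reached. We have not determined $\Cl$ below the threshold, nor the exact region $\Cp$ for any number of files. Colluding servers, malicious parties, and discussion between channel uses are not treated here.

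\appendices
\section{Proof of Lemma \ref{lem:max}}\label{app:max}
The claim on $X_\cS$ follows from the first claim by the chain rule. Indeed, conditioning on $j$ of the inputs removes them from the sum, so the next term is at most $\gamma_{K-j}$, where $\gamma_1=0$.

For the first claim, let $d\triangleq k-1$, $S\triangleq X_2+\dots+X_k$, $Y\triangleq X_1+S$, and $q\triangleq\E S/d$. We may assume that $0<q<1$ and that $X_1$ is not constant, since otherwise $H(X_1|Y)=0<\gamma_k$. Define
\[
b(x)\triangleq\E\ln\big(1+\mathrm{Bin}(d,x)\big).
\]
For uniform bits, $\mathbb{P}[X_1=1|Y]=Y/k$, so by symmetry $\gamma_k\ln2=\ln k-b(1/2)$.

By Hoeffding's theorem \cite[Theorem 3]{Hoeffding}, every strictly concave $\phi$ satisfies $\E\phi(S)\geq\E\phi(\mathrm{Bin}(d,q))$, with equality only if $X_2,\dots,X_k$ all have mean $q$. Therefore
\begin{equation}\label{eq:hoef}
\E\ln(1+S)\geq b(q),\qquad\E\ln(1+d-S)\geq b(\bar q).
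\end{equation}

For $\tau>0$, consider the test channel $\Pi(1|y)\triangleq\tau y/(\tau y+k-y)$ and $\Pi(0|y)\triangleq1-\Pi(1|y)$. Then
\begin{equation}\label{eq:gibbs}
H(X_1|Y)\ln2\leq\E[-\ln\Pi(X_1|Y)],
\end{equation}
with equality only if $\Pi$ is the true posterior. By Jensen's inequality and \eqref{eq:hoef},
\begin{align}
\E[-\ln\Pi(1|S+1)]&=\E\ln\frac{1+S+(d-S)/\tau}{1+S}\leq\ln(1+dq+d\bar q/\tau)-b(q),\label{eq:one}\\
\E[-\ln\Pi(0|S)]&=\E\ln\frac{1+d-S+\tau S}{1+d-S}\leq\ln(1+d\bar q+\tau dq)-b(\bar q).\label{eq:zero}
\end{align}
The right side of \eqref{eq:gibbs} is an average of these two expectations. We choose $\tau$ so that both are at most $\gamma_k\ln2$.

Let $\epsilon\triangleq2q-1$ and $\kappa\triangleq b'(1/2)/2$. By Lemma \ref{lem:convex} below, $0<\kappa<d/k$, and $e^b$ lies above its tangent at $1/2$. Thus
\begin{equation}\label{eq:tan}
b(q)\geq b(1/2)+\ln(1+\kappa\epsilon),\qquad b(\bar q)\geq b(1/2)+\ln(1-\kappa\epsilon).
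\end{equation}
Set $\zeta\triangleq2k\kappa/d-1\in(-1,1)$. Since $1-\epsilon^2\leq1-\zeta^2\epsilon^2$, there is $\tau$ with
\[
\frac{1-\epsilon}{1+\zeta\epsilon}\leq\tau\leq\frac{1-\zeta\epsilon}{1+\epsilon},
\]
and both inequalities can be made strict if $\epsilon\neq0$. They are equivalent to
\[
1+dq+d\bar q/\tau\leq k(1+\kappa\epsilon),\qquad1+d\bar q+\tau dq\leq k(1-\kappa\epsilon).
\]
By \eqref{eq:tan}, the right sides of \eqref{eq:one} and \eqref{eq:zero} are then at most $\ln k-b(1/2)$. This proves $H(X_1|Y)\leq\gamma_k$.

Equality forces $\epsilon=0$, and hence $\tau=1$. It also forces equality in \eqref{eq:hoef}, so $X_2,\dots,X_k$ are uniform. Finally, equality in \eqref{eq:gibbs} forces $\mathbb{P}[X_1=1|Y=1]=1/k$, so $X_1$ is uniform. \hfill$\blacksquare$

\section{Convexity of a geometric mean}
\begin{lem}\label{lem:convex}
For $d\geq1$, let $b(q)=\E\ln(1+\mathrm{Bin}(d,q))$. Then $0<b'(1/2)<2d/(d+1)$, and $e^{b}$ is convex on $(0,1)$.
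\end{lem}
\begin{proof}
Let $\omega(s)\triangleq\int_0^1(1-s)^\theta\,\mathrm{d}\theta$ for $s\in[0,1]$, and $\omega(s)\triangleq0$ for $s>1$. On $[0,1]$, the function $\omega$ is concave and $1-s\leq\omega(s)\leq1-s/2$. For integers $j\geq0$,
\[
\int_0^1(1-s)^j\omega(s)\,\mathrm{d}s=\int_0^1\frac{\mathrm{d}\theta}{j+1+\theta}=\ln\frac{j+2}{j+1}.
\]
With $B\sim\mathrm{Bin}(d-1,q)$, it follows that
\[
b'(q)=d\,\E\ln\frac{B+2}{B+1}=d\int_0^1(1-qs)^{d-1}\omega(s)\,\mathrm{d}s .
\]
Hence $0<b'(1/2)\leq d\int_0^1(1-s/2)^d\,\mathrm{d}s<2d/(d+1)$.

Convexity of $e^b$ is equivalent to $-b''\leq(b')^2$. This is clear for $d=1$, where $b$ is linear. For $d\geq2$, define the linear functionals
\[
\Lambda_1(f)\triangleq d\int_0^1(1-x)^{d-1}f(x)\,\mathrm{d}x,\qquad
\Lambda_2(f)\triangleq d(d-1)\int_0^1x(1-x)^{d-2}f(x)\,\mathrm{d}x .
\]
Fix $q\in(0,1)$ and let $f(x)\triangleq\omega(x/q)$. Then $qb'(q)=\Lambda_1(f)$ and $-q^2b''(q)=\Lambda_2(f)$.

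We compare $f$ with $f_c(x)\triangleq\max\{1-x/c,0\}$. As $c$ ranges over $(0,\infty)$, the value $\Lambda_1(f_c)$ increases continuously from $0$ to $1$. We may therefore choose $c$ with $\Lambda_1(f_c)=\Lambda_1(f)$. The difference $f-f_c$ vanishes at $0$, is concave on $[0,q]$, and is non-positive on $[q,1]$. So for some $x_0\in[0,q]$, it is non-negative before $x_0$ and non-positive after. Since $x/(1-x)$ is increasing and $\Lambda_1(f-f_c)=0$,
\[
\Lambda_2(f-f_c)=d(d-1)\int_0^1\Big(\frac x{1-x}-\frac{x_0}{1-x_0}\Big)(1-x)^{d-1}(f-f_c)(x)\,\mathrm{d}x\leq0 .
\]

Let $c'\triangleq\min\{c,1\}$ and $u\triangleq c^{-1}\int_0^{c'}(1-x)^d\,\mathrm{d}x$. Integration by parts gives
\[
\Lambda_1(f_c)=1-u,\qquad\Lambda_2(f_c)=1-2u+(1-c')^d .
\]
We claim that $(1-c')^d\leq u^2$. This is trivial if $c\geq1$. If $c<1$, Jensen's inequality gives $u^2\geq(1-c/2)^{2d}\geq(1-c)^d$. Therefore $\Lambda_2(f)\leq(1-u)^2=\Lambda_1(f)^2$, which is $-b''(q)\leq b'(q)^2$.
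\end{proof}

\end{document}
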